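# Linear CNNs with Local Kernels Can Freeze Their Spectral Zeros and Miss the Minimal Norm by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinson, Lenaerts and Ginis describe learning in linear CNNs with an image-sized kernel in terms of sigmoidal transitions, dominant frequencies and minimal norm weights. We prove lower bounds on how far this description extends to local kernels. We consider two layers, circular convolution, well-conditioned translation-invariant input correlations, and gradient flow on the MSE loss from generic weights of small norm $\varepsilon$. For even kernel sizes, a target spectrum bounded above and below, and a spectral gap, the loss stays between two power laws over a time range that diverges as the image grows and $\varepsilon$ shrinks. For any kernel size of at least two and data with one generic dominant frequency over a weak broadband floor, we find the exact exponents on such a range: the loss decays as $t^{-2/3}$ and the weights grow as $t^{1/6}$. With one channel and large enough images, this lasts for a time polynomial in $1/\varepsilon$. In both settings, and for any number of channels, the final weights exceed the minimal norm by a diverging factor.

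---

In a linear CNN whose kernel is as large as the image, the Fourier coefficients of the kernel are free parameters. Pinson et al. (2023) use this to solve the learning dynamics for datasets built from cosines. They find sigmoidal transitions and a kernel made of dominant frequencies, and they describe the final weights as a minimal norm solution. Their experiments with deep networks, however, use $8\times8$ kernels. Here we ask which parts of the two-layer theory survive when the kernel is local.

The spectrum of a local kernel is a smooth function of the frequency. While the weights are small, training makes the kernel symmetric or antisymmetric, so this function is real up to a known phase (Sec. 2). Each sign change is then a *notch*: a band of frequencies that the kernel almost removes, and that the next layer must restore with large weights.

For even kernel sizes a notch is unavoidable, which gives power-law bounds on the loss (Sec. 3). For data with a generic dominant frequency and a weak floor, the large weights hold the notches in place at every kernel size. The dominant frequency bias then survives, and we obtain exact exponents (Sec. 4). Finally, we show that in both settings the weights stay large for the rest of training (Sec. 5).

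Our results belong to the study of implicit regularisation. Gunasekar et al. (2018) prove a Fourier sparsity bias for full-size kernels. Yun et al. (2021) relate small filters to top singular vectors when there is a single sample. Jagadeesan et al. (2022) characterise the minimal norm for all kernel sizes, and Diederen et al. (2026) prove convergence to critical points for linear convolutional networks. Razin & Cohen (2020) construct matrix completion problems in which a conserved sign forces norms to diverge. Our mechanism is similar in spirit, but here the optimal predictor is unique and bounded, and only its factorisation is large. Mori & Weber (2026) find a reflection-symmetric saddle that causes a logarithmic delay in a teacher–student CNN.

The exponent $2/3$ is the case $\beta=1/2$ of the law $2\beta/(1+\beta)$ that Bordelon et al. (2025) derive for prescribed power-law features (see also Watanabe et al., 2026). Our data contain no power law. The network creates one, and our main task is to prove that training fails to remove it for a long time.

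## 1. Prerequisites

**Notation.** Inputs have $n^d$ pixels, with $d=2$ for images and $d=1$ for signals. The frequency grid is $\Gamma=(2\pi/n)\mathbb Z^d$ modulo $2\pi$, and $\operatorname{avg}$ is the average over $\Gamma$. For $E\subset\Gamma$ we write
$$|E|=\operatorname{avg}1_E,\qquad \|g\|_E^2=\operatorname{avg}(1_E|g|^2),\qquad \|g\|=\|g\|_\Gamma .$$
A kernel is a real array $V$ indexed by $\{0,\dots,m-1\}^d$, where $2\le m\le n$. Its Euclidean norm is $|V|$. Its spectrum is denoted by the lower case letter: $v(\omega)=\sum_jV_je^{-i\omega\cdot j}$.

**Architecture.** The network has $H\ge1$ channels and $p\ge1$ outputs:
$$\hat y=\sum_{h=1}^H W_h\,(K_h\circledast x),$$
where $\circledast$ is circular convolution. Put $w_h(\omega)=\sum_j(W_h)_{:,j}e^{i\omega\cdot j}\in\mathbb C^p$. The same transform of the end-to-end matrix is $f=\sum_hk_hw_h$.

We write $|k(\omega)|$ and $|w(\omega)|$ for Euclidean norms over all channels, so $|f|\le|k||w|$. The vector $\theta$ of all parameters satisfies $\|\theta\|^2=\kappa^2+\|w\|^2$, where $\kappa^2=\sum_h|K_h|^2$.

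**Dataset.** We assume that $\Sigma^{xx}$ commutes with translations and has eigenvalues $\nu(\omega)>0$. This includes whitened inputs. Let $B(\omega)\in\mathbb C^p$ be the transform of the optimal map $\Sigma^{yx}(\Sigma^{xx})^{-1}$. The MSE loss in excess of its minimum is
$$L=\tfrac12(r,r)_\nu,\qquad r=B-f,\qquad (g,g')_\nu=\operatorname{avg}\big(\nu\operatorname{Re}g^*g'\big).$$

**The patch matrix.** Define the symmetric $m^d\times m^d$ matrix $P$ by
$$V^TPV=\operatorname{avg}\big(\nu^2|B|^2|v|^2\big)=\sum_\alpha s_\alpha^2\,|V\circledast\phi^\alpha|^2 .$$
Here $s_\alpha$ and $\phi^\alpha$ are the singular values and right singular vectors of $\Sigma^{yx}$. Let $\lambda_1^2\ge\lambda_2^2$ be the two largest eigenvalues of $P$, and let $K_*$ be a unit top eigenvector. Throughout we assume, for some $\Lambda\ge1$,
$$\Lambda^{-1}\le\nu\le\Lambda,\qquad \|B\|\le\Lambda,\qquad B(\omega)\ne0\ \text{on }\Gamma,\qquad \lambda_1-\lambda_2\ge\Lambda^{-1}.\tag{A}$$

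**Initial conditions.** Within one channel, define the unit vector $\psi=(K_*,\ \nu\bar k_*B/\lambda_1)/\sqrt2$. Let $\varepsilon=\|\theta^{\rm in}\|$ be the norm of the initial weights. We assume
$$\Big(\sum_h\langle\theta_h^{\rm in},\psi\rangle^2\Big)^{1/2}\ge\varepsilon^{1+\gamma},\qquad\gamma=\frac{\lambda_1-\lambda_2}{4\lambda_1}.\tag{I}$$
For i.i.d. $\mathcal N(0,\sigma^2)$ weights, the left side divided by $\varepsilon$ is almost surely positive, and its law does not depend on $\sigma$. So (I) holds with probability tending to one as $\sigma\to0$.

**Constants.** Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $d,m,\Lambda$. They never depend on $n,p,H,\varepsilon$. Locality enters through the fact that $k$ is bounded by $C\kappa$ and is $C\kappa$-Lipschitz in $\omega$.

## 2. Gradient Flow and the Symmetry of the Kernel

Gradient flow $\dot\theta=-\nabla L$ reads
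$$\dot w_h=\nu\bar k_h r,\qquad\langle\dot K_h,V\rangle=(r,vw_h)_\nu\quad\text{for every kernel }V.\tag{1}$$
It conserves $\kappa^2-\|w\|^2$, and for $t'\ge t$ it satisfies
$$-\dot L=\|\dot\theta\|^2\ge\operatorname{avg}\big(\nu^2|k|^2|r|^2\big),\qquad\|\theta(t')-\theta(t)\|\le\sqrt{(t'-t)L(t)} .\tag{2}$$

Reflecting a kernel through its centre $z$ leaves $|v|$ unchanged, so this reflection commutes with $P$. The top eigenvalue is simple, and therefore $K_*$ is even or odd (cf. Cantoni & Butler, 1976).

Set $\chi=e^{-i\omega\cdot z}$ in the even case and $\chi=ie^{-i\omega\cdot z}$ in the odd case. A kernel with the parity of $K_*$ has $v=\chi\tilde v$, with a real *amplitude* $\tilde v$ defined on $\mathbb R^d$. A kernel of the opposite parity has $v\in i\chi\mathbb R$.

Let $\mathcal S$ be the subspace of parameters in which only channel 1 is nonzero, $K_1$ has the parity of $K_*$, and $w_1(\omega)\in\mathbb R\,\bar\chi(\omega)B(\omega)$ for all $\omega$. We split $\theta=\theta_s+\theta_a$ with $\theta_s\in\mathcal S$ and $\theta_a\perp\mathcal S$, and use the same subscripts for $K$ and $w$. We regard $\psi$ as an element of $\mathcal S$.

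**Lemma 1.** Assume (A), (I) and $\varepsilon\le c$. One can mix the channels orthogonally, and place $t=0$ at a time $\asymp\log(1/\varepsilon)$ after training starts, so that:

1. $\|\theta_a(0)\|\le\varepsilon^\gamma$.
2. For $t\ge0$, we have $\kappa\asymp\|w\|\asymp\|\theta\|$ and $c\le\kappa\le C\sqrt{1+t}$.
3. For $t\ge1$ and all $\omega$, we have $|w(\omega,t)|\le|w^{\rm in}(\omega)|+C|B(\omega)|\sqrt t$.
4. For $-c\log(1/\varepsilon)\le t\le0$, we have $\|\theta(t)-e^{\lambda_1t}\psi\|\le Ce^{\lambda_1t}(\varepsilon^\gamma+e^{2\lambda_1t})$.

The proof is in Appendix A. Orthogonal mixing of the channels is a symmetry of the flow. We use these channels and this clock from now on, so $t=0$ marks the end of the initial plateau.

## 3. Power-Law Learning Dynamics

If $m$ is even, the centre of the kernel lies between pixels. Shifting the first frequency coordinate by $2\pi$ then changes the sign of the amplitude. Kernels of either parity therefore have a zero on every line parallel to the first axis.

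**Theorem 1.** Let $m$ be even. Assume (A), (I), $\varepsilon\le c$, and $\Lambda^{-1}\le|B|\le\Lambda$ on $\Gamma$. Put
$$T=c\min\{n,\log(1/\varepsilon)\},\qquad q=\frac1{2d(m-1)} .$$
Then for $C\le t\le T$,
$$c\,t^{-1}\le L(t)\le C\,t^{-q},\qquad\|\theta(t)\|\ge c\,L(t)^{-1/4}.$$

The proof is in Appendix C. On this range the loss neither saturates exponentially nor rests on a plateau of constant height.

The theorem covers datasets with one image per class, the case on which Pinson et al. focus. For example, take one class for each element of the real Fourier basis. Give the cosine and the sine at frequency $\omega$ the same root-mean-square amplitude $b(\omega)\asymp1$. Then $\nu=b^2$ and $|B|=1/b$, so the theorem applies whenever $P$ has a gap.

## 4. Dominant Frequency Bias and Frozen Notches

Fix a frequency $\omega_0$ and consider the kernels $\cos(\omega_0\cdot(j-z))$ and $\sin(\omega_0\cdot(j-z))$. Let $K_\circ$ be the one with larger norm, normalised, and let $Z$ be the zero set of its spectrum on the torus. We call $\omega_0$ *regular* if:

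- **(R1)** the two norms are different;
- **(R2)** $Z$ is nonempty, and the amplitude of $K_\circ$ has nonzero gradient on $Z$;
- **(R3)** every kernel whose spectrum vanishes on $Z$ is a multiple of $K_\circ$.

**Proposition 1.** For every $m\ge2$ and $d\in\{1,2\}$, the regular frequencies contain an open set of full measure.

The proof is in Appendix D. In particular, a dense set of regular frequencies lies on arbitrarily fine grids.

We consider data in which $\pm\omega_0\in\Gamma$ dominates a floor of strength $\eta$:
$$\Lambda^{-1}\le\nu\le\Lambda,\qquad\Lambda^{-1}\le\|B\|_{\{\pm\omega_0\}}\le\Lambda,\qquad\eta\le|B(\omega)|^2\le\Lambda\eta\quad(\omega\ne\pm\omega_0).\tag{D}$$
An example is a task with white inputs and two opposite class means, each a cosine plus one faint pixel.

Up to an error $O(\eta)$, the form $V^TPV$ is a multiple of $|v(\omega_0)|^2$. The latter is the sum of the squared inner products of $V$ with the two orthogonal kernels above. So for regular $\omega_0$ and small $\eta$, assumption (A) holds with a larger $\Lambda$. We can also choose the sign of $K_*$ so that $|K_*-K_\circ|\le C\eta$, and then the two kernels have the same parity.

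**Theorem 2.** Fix $m\ge2$, a regular $\omega_0$ and $\rho>0$. Constants may depend on $\omega_0$ and $\rho$, but not on $\eta$. Assume (D) with $\eta\le c$, and (I) with $\varepsilon\le\varepsilon_0(\eta)$. Put
$$T=\begin{cases}c\min\{n^{3/2},\ \varepsilon^{-c}\}&\text{if }H=1,\\[2pt] c\min\{n^{3/2},\ \log^{3/2}(1/\varepsilon)\}&\text{if }H\ge2.\end{cases}$$
Then for $1/\eta\le t\le T$,
$$L(t)\asymp\frac{\eta}{\sqrt t\,(1+\eta^2t)^{1/6}},\qquad\|\theta(t)\|\asymp(1+\eta^2t)^{1/6},$$
$$\|\theta_a(t)\|\le\varepsilon^{\gamma/4},\qquad\Big|\frac{K_s(t)}{|K_s(t)|}-K_\circ\Big|\le\rho .$$
In particular, $L\asymp(\eta/t)^{2/3}$ and $\|\theta\|\asymp\eta^{1/3}t^{1/6}$ for $\eta^{-2}\le t\le T$.

The proof is in Appendix E. The kernel remains close to a windowed copy of the dominant frequency, even once the floor accounts for nearly all of the remaining loss.

The reason is that moving or filling a notch requires a change in the very large weights $w$ around it. A second channel does not carry these weights, which is why our guaranteed range is shorter for $H\ge2$.

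## 5. The Final Weights

A unit impulse as kernel, together with $w=B$, has $L=0$ and $\|\theta\|^2=1+\|B\|^2$. The minimal norm is thus bounded by a constant. The trained weights do not return to this scale after the symmetry breaks.

**Theorem 3.** Take the setting of Theorem 1 or Theorem 2, now allowing constants to depend on $\eta$, and suppose $T\ge C$. For every $t\ge T$,
$$\|\theta(t)\|\ge\begin{cases}c\,T^{q/4}&\text{if }d=1,\text{ in Theorem 1},\\ c\,T^{1/6}&\text{if }d=1,\text{ in Theorem 2},\\ c\,(\log T)^{1/4}&\text{if }d=2,\text{ in either theorem}.\end{cases}$$

The proof is in Appendix F. For one channel and one-dimensional data of type (D), the final norm is at least $c\min\{n^{1/4},\varepsilon^{-c}\}$. For large inputs, this lower bound grows polynomially as the initialisation shrinks.

Small initialisation is essential to this effect. Suppose we start instead from $W=0$ and $R$ times a unit impulse, with $R$ a large constant. By (2), the weights travel at most $C/R$ while $\min|k|\ge R/2$. That condition therefore persists, and the loss decays exponentially with bounded weights.

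## 6. Discussion

On data of type (D), the dominant frequency bias extends to local kernels. The same data show that sigmoidal convergence and minimal norm do not extend, at any fixed kernel size $m\ge2$ and any number of channels. The bias itself causes this failure, because a windowed cosine has spectral zeros. These results do not contradict the solutions of Pinson et al. for full-size kernels.

Our proofs need translation-invariant input correlations, two layers and gradient flow. For images, Theorem 2 excludes $\omega_0=0$, where the zero lines cross. We do not claim that the ranges $T$ are optimal. For images we prove polynomial growth of the weights up to time $T$, but only a logarithmic lower bound afterwards.

## A. Alignment During the Initial Plateau

We prove Lemma 1 by a standard early alignment argument (cf. Li et al., 2021; Atanasov et al., 2022), keeping the constants independent of the dimensions.

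Write the flow as $\dot\theta=\mathcal A\theta-\mathcal N(\theta)$, where $\mathcal N=\nabla\frac12(f,f)_\nu$ is cubic. We have $\langle\theta,\mathcal N(\theta)\rangle\ge0$ and
$$\|\mathcal N(\theta)-\mathcal N(\theta')\|\le C\max(\|\theta\|,\|\theta'\|)^2\|\theta-\theta'\|.\tag{S.1}$$
In each channel $\mathcal A(K,w)=(G^*w,GK)$, where $GK=\nu\bar kB$ and $G^*G=P$. So $\mathcal A$ is symmetric. Its top eigenvalue is $\lambda_1$, with eigenspace spanned by the $H$ copies of $\psi$, and its other eigenvalues are at most $\lambda_2$. In particular, $\|\theta\|$ grows at exponential rate at most $\lambda_1$.

Both $\mathcal A$ and $\mathcal N$ map $\mathcal S$ into itself. To see this, take $\theta\in\mathcal S$ and replace $r$ in (1) by $g=B$ or $g=f$. In both cases $g(\omega)\in\mathbb RB(\omega)$, so $\bar k_1g\in\mathbb R\bar\chi B$. For $V$ of the opposite parity, $vw_1\in i\mathbb RB$ is orthogonal to $g$.

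Run the flow for time $\log(1/\varepsilon)/(2\lambda_1)$ and apply Duhamel's formula. The linear part has a top component of norm at least $\varepsilon^{1/2+\gamma}$ and a remainder of norm at most $\varepsilon^{1/2+2\gamma}$. The cubic term contributes at most $C\varepsilon^{3/2}$.

After mixing the channels, the state is therefore $\varepsilon'\psi+\xi$. Here $\frac12\varepsilon^{1/2+\gamma}\le\varepsilon'\le\sqrt\varepsilon$, the vector $\xi$ is orthogonal to the top eigenspace, and $\|\xi\|\le C\varepsilon^\gamma\varepsilon'$. Label this instant $t_-=\lambda_1^{-1}\log\varepsilon'$. On $[t_-,0]$ we have $\|\theta(t)\|\le2e^{\lambda_1t}$, and Duhamel's formula gives item 4.

For item 1, put $\Delta=\lambda_1-\lambda_2$ and $y=e^{-\lambda_1t}\|\theta_a\|$. The vector $\theta_a(t_-)$ is orthogonal to the top eigenspace. By (S.1) and invariance, the component of $\mathcal N(\theta)$ orthogonal to $\mathcal S$ has norm at most $C\|\theta\|^2\|\theta_a\|$. Hence
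$$y(t)\le e^{-\Delta(t-t_-)}+C\int_{t_-}^te^{2\lambda_1u}y(u)\,du .$$
Since $\Delta\le\lambda_1$, Grönwall's inequality gives $y(0)\le Ce^{\Delta t_-}\le C\varepsilon^{2\gamma}\le\varepsilon^\gamma$.

For item 2, use $L=\frac12(B,B)_\nu-\frac12\langle\theta,\mathcal A\theta\rangle+O(\|\theta\|^4)$ and item 4 at a sufficiently negative constant time. This gives $L\le\frac12(B,B)_\nu-c$ from then on, so $\|f\|\ge c$ and $\|\theta\|\ge c$. The comparisons follow from $|\kappa^2-\|w\|^2|\le\varepsilon^2$. The upper bound follows from $\frac d{dt}\|\theta\|^2=4(B-f,f)_\nu\le C$.

For item 3, equation (1) gives at each frequency
$$\tfrac d{dt}|w|^2=2\nu\operatorname{Re}f^*(B-f)\le\min\{2\nu|B||k||w|,\ \tfrac12\nu|B|^2\}.$$
Use the first bound up to time $0$, where $\int\kappa\,dt\le C$, and the second afterwards. ∎

## B. Estimates Near a Notch

Write $f=f_s+X+f_a$, where $f_s=f(\theta_s)$, $f_a=f(\theta_a)$ and $X=k_sw_{a,1}+k_{a,1}w_s$.

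**Lemma 2.** Along the flow,
$$\tfrac d{dt}\|\theta_a\|^2\le C\sqrt L\,|K_a|\,\|w_a\|-c\|X\|^2+C\|\theta_a\|^4 .$$
Consequently $\|\theta_a(t)\|\le\varepsilon^{\gamma/2}$ for $0\le t\le c\log(1/\varepsilon)$.

*Proof.* At each frequency $\operatorname{Re}B^*X=0$, while $B-f_s\in\mathbb RB$. Thus $(r,X)_\nu=-(X+f_a,X)_\nu$, and
$$\tfrac12\tfrac d{dt}\|\theta_a\|^2=(r,X+2f_a)_\nu\le2(r,f_a)_\nu-\tfrac12(X,X)_\nu+\tfrac12(f_a,f_a)_\nu .$$
Now use $\|f_a\|\le C|K_a|\|w_a\|$. Since $L\le C$, we obtain $\|\theta_a(t)\|\le\varepsilon^\gamma e^{Ct}$ as long as the right side is at most 1. ∎

**Lemma 3.** There is a constant $c_0>0$ such that the following hold, with $t\ge1$ in (a) and (b).

(a) If $|k|\le c_0t^{-1/2}$ on $E$, then $\sqrt L\ge c\|B\|_E-C\varepsilon t^{-1/2}$.

(b) With $E_t=\{|k|^2<2\Lambda/t\}$, we have $t\dot L\le-4L+C(\|B\|_{E_t}^2+\varepsilon^2/t)$.

(c) If $|B|^2\ge b$ on $\Gamma$, then every parameter vector with loss $L$ satisfies $|k||w|\ge\sqrt b/2$ outside a set of measure at most $8\Lambda L/b$.

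*Proof.* (a) For small $c_0$, item 3 of Lemma 1 gives $|f|\le|B|/2+c_0t^{-1/2}|w^{\rm in}|$ on $E$.

(b) By (2), $-\dot L\ge(2/t)(2L-\Lambda\|r\|_{E_t}^2)$. On $E_t$, item 3 gives $|r|\le C|B|+Ct^{-1/2}|w^{\rm in}|$.

(c) Wherever the inequality fails, $\frac12\nu|r|^2\ge b/(8\Lambda)$. ∎

## C. Proof for Even Kernel Sizes

We prove Theorem 1. Let $1\le t\le T$. By Lemma 2, $\|\theta_a\|\le\varepsilon^{\gamma/2}$. For small $\varepsilon$ this is below any fixed multiple of $1/t$.

The spectrum $k_s$ is $C\kappa$-Lipschitz and has a zero on every line parallel to the first axis. Therefore
$$\big|\{|k_s|\le\kappa\delta\}\big|\ge c\delta\qquad\text{for }C/n\le\delta\le1 .\tag{S.2}$$

**Lower bound on the loss.** Take $\delta=c_1/t$ with $c_1$ small. This is allowed once the constant in $T$ is small enough. Since $\kappa\le C\sqrt t$, we have $|k|\le c_0t^{-1/2}$ on the set in (S.2). Lemma 3(a) gives $L\ge c/t$.

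**Upper bound on the loss.** Let $g$ be a polynomial of degree at most $m-1$ with coefficient norm 1. If $|u|=1$ and $u_i$ is a root, then $|u-u_i|\ge\frac13(1+|u_i|)\min(1,|u-u_i|)$. Factoring $g$ gives
$$|g(u)|\ge c\min\{1,\operatorname{dist}(u,\text{roots})\}^{m-1}.$$
So $|g|\le s$ on a fraction at most $C(s^{1/(m-1)}+1/n)$ of the $n$-th roots of unity.

In two variables, apply this twice with threshold $\sqrt s$: first to the largest coefficient polynomial in one variable, then in the other variable. The fraction is at most $C(s^{1/(2(m-1))}+1/n)$.

Since $|K_1|\ge c$, in either dimension $|E_t|\le C(t^{-q}+1/n)\le Ct^{-q}$. Lemma 3(b) now gives $\frac d{dt}(t^4L)\le Ct^{3-q}$, so $L\le Ct^{-q}$.

**Lower bound on the norm.** Take $\delta=C_1L$ with $C_1$ large. By the two bounds just proved, $C/n\le\delta\le1$ for $C\le t\le T$. On the set in (S.2) we have $|k|\le2\kappa\delta$. By Lemma 3(c), $|w|\ge c/(\kappa\delta)$ on at least half of that set. Hence $\kappa^2\ge c\|w\|^2\ge c/(\kappa^2\delta)$, which gives $\kappa^4\ge c/L$. ∎

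## D. The Zero Set of a Windowed Cosine

### D.1 Proof of Proposition 1

Put
$$g_\alpha(u)=\sum_{j=0}^{m-1}e^{i\alpha(j-(m-1)/2)}u^j,\qquad D(\alpha)=g_\alpha(1)=\frac{\sin(m\alpha/2)}{\sin(\alpha/2)} .$$
The squared norms in (R1) differ by $\prod_iD(2\omega_{0,i})$. So (R1) fails only on a closed null set.

**Signals.** The argument here is classical (see Makhoul, 1981). Carathéodory's theorem states that a positive semidefinite $m\times m$ Toeplitz matrix of rank $l<m$ has quadratic form $\sum_{i=1}^la_i|v(\omega_i)|^2$, with $a_i>0$ and distinct $\omega_i$ (Grenander & Szegő, 1958).

Let $P_\circ$ be the Toeplitz matrix of the form $|v(\omega_0)|^2$. Under (R1), the matrix $\|P_\circ\|I-P_\circ$ has rank $m-1$ and null vector $K_\circ$. So $k_\circ$ has $m-1$ distinct zeros on the circle. Since its degree is at most $m-1$, both (R2) and (R3) follow.

**Images.** Write $\omega_0=(\alpha,\beta)$ and $u_i=e^{-i\omega_i}$. Up to a constant, $k_\circ$ is one of
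$$F_\pm=g_\alpha(u_1)g_\beta(u_2)\pm g_{-\alpha}(u_1)g_{-\beta}(u_2).$$
Both vanish when $g_\alpha(u_1)=g_{-\beta}(u_2)=0$. Such points lie on the torus, so $Z\ne\emptyset$.

View $F_\pm$ as a form of bidegree $(m-1,m-1)$ on $\mathbb{CP}^1\times\mathbb{CP}^1$, and suppose it is nonsingular. Then (R2) holds, so $Z$ is a real curve. The form is also irreducible, because two nonconstant factors would have positive intersection number and would meet at a singular point. By Bézout's theorem, a form of the same bidegree that vanishes on the infinite set $Z$ is a multiple of $F_\pm$. This is (R3).

Singular forms make up an algebraic set, and the coefficients of $F_\pm$ are analytic in $(\alpha,\beta)$. It therefore suffices to find one nonsingular example for each sign.

First fix a small $\beta\ne0$ for which $g_\beta\pm g_{-\beta}$ has $m-1$ simple roots. This is possible because, after normalisation, these polynomials tend as $\beta\to0$ to $g_0$ and to $\sum_j(j-\frac{m-1}2)u^j$. The first has simple roots. The second has $m-1$ distinct roots on the circle, by Rolle's theorem applied to $D$. For small $\beta\ne0$, the polynomials $g_\beta$ and $g_{-\beta}$ also have no common root, and the same holds for $\alpha$.

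Suppose that $F_\pm$ had a singular point $(u_1,u_2)$ along a sequence of nonzero $\alpha\to0$. Then $u_1$ is a multiple root of $g_\beta(u_2)g_\alpha\pm g_{-\beta}(u_2)g_{-\alpha}$. Since $g_0$ has simple roots, this forces
$$[g_\beta(u_2):\pm g_{-\beta}(u_2)]\to[1:-1].$$
The equation $F_\pm=0$ then gives $[g_\alpha(u_1):g_{-\alpha}(u_1)]\to[1:1]$. But $u_2$ is a multiple root of $g_\alpha(u_1)g_\beta\pm g_{-\alpha}(u_1)g_{-\beta}$. In the limit $g_\beta\pm g_{-\beta}$ would have a multiple root, a contradiction. ∎

### D.2 Large Weights Around the Zero Set

From here through Appendix E, constants may depend on $\omega_0$ and $\rho$. For a unit kernel $V$, put $Z_\delta(V)=\{\omega\in\Gamma:|v(\omega)|\le\delta\}$.

**Lemma 4.** Let $\omega_0$ be regular and $\rho$ small enough. Let $V$ be a unit kernel with the parity of $K_\circ$ and $|V-K_\circ|\le\rho$.

(a) For $\delta\le c$, the set $Z_\delta(V)$ avoids $\pm\omega_0$, and $|Z_\delta(V)|\le C(\delta+1/n)$.

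(b) For $C/n\le\delta\le c$ and every kernel $Y\perp V$, we have $|y|\ge c|Y|$ on a subset of $Z_\delta(V)$ of measure at least $c\delta$.

(c) Assume (D), and let $\delta$ be as in (b). Suppose $(K,w)\in\mathcal S$ has $K=|K|V$ and loss at most $c\eta\delta$. Then for every $Y\perp V$,
$$\|yw\|_{Z_\delta(V)}\ge c\,|Y|\,\frac{\sqrt{\eta/\delta}}{|K|},\qquad\text{and hence}\qquad\|w\|\ge c\,\frac{\sqrt{\eta/\delta}}{|K|}.$$

*Proof.* By (R2), each point of $Z$ has arbitrarily small coordinate boxes with two properties. One partial derivative of the amplitude is bounded away from zero on the box. Moreover, the amplitude changes sign in the middle half of every segment crossing the box in that direction.

For finitely many boxes and small $\rho$, both properties also hold for $\tilde v$. Each grid segment then contains at most $C(\delta n+1)$ points of $Z_\delta(V)$, and at least $c\delta n$ if $C/n\le\delta\le c$.

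For (a), cover $Z$ by finitely many such boxes. Outside them $|v|\ge c$, and also $|v(\pm\omega_0)|\ge c$.

For (b), condition (R3) gives finitely many points $\zeta_i\in Z$ with $\max_i|y(\zeta_i)|\ge c|Y|$ for all $Y\perp K_\circ$. For small $\rho$, the same holds with a smaller constant for $Y\perp V$. By the Lipschitz bound, $|y|\ge c|Y|$ throughout a fixed small box around one of the $\zeta_i$. That box contains at least $cn^{d-1}$ grid segments.

For (c), Lemma 3(c) gives $|w|\ge\sqrt\eta/(2|K|\delta)$ on at least half of the set in (b). ∎

## E. Proof of the Exact Exponents

**Proof overview.** We prove Theorem 2 by a continuity argument. While the kernel stays near $K_\circ$ and $\theta_a$ stays small, we determine the loss and the norm up to constants. Lemma 4(c) then shows that the kernel barely rotates and, for one channel, that $\theta_a$ grows only polynomially. This improves both assumptions.

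We may take $\rho$ small enough for Lemma 4, and we may assume $T\ge1/\eta$. Define
$$\bar\kappa(t)=(1+\eta^2t)^{1/6},\qquad\delta(t)=\frac1{\bar\kappa(t)\sqrt t},\qquad V=\frac{K_s}{|K_s|}.$$
For $t\ge1$ we have $\frac12t^{-2/3}\le\delta\le t^{-1/2}$ and $-\frac23\le t\dot\delta/\delta\le-\frac12$. By choosing the constant in $T$ small, we make $n\delta$ as large as needed on $[1,T]$. Below we choose a constant $M$, then a time $t_*$, then $\eta$, and finally $\varepsilon$.

### E.1 The First Transition

Let $B_\circ=B1_{\{\pm\omega_0\}}$, and define $\mathcal A_\circ$, $\psi_\circ$ and the top eigenvalue $\lambda_\circ$ from $B_\circ$. These differ from $\mathcal A,\psi,\lambda_1$ by $O(\sqrt\eta)$, while $\mathcal N$ is unchanged.

We have $f(x\psi_\circ)=\mu x^2B_\circ$ for some $\mu\asymp1$. So the flow for $B_\circ$ has the sigmoidal solution $\theta_\circ=x(t)\psi_\circ$, where
$$\dot x=\lambda_\circ x(1-\mu x^2),\qquad x(t)=e^{\lambda_\circ t}+O(e^{3\lambda_\circ t})\quad(t\le0).$$
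This solution is bounded, and its loss is at most $Ce^{-ct}$ for $t\ge0$.

Fix $u>0$. Item 4 of Lemma 1 gives $\|\theta(-u)-\theta_\circ(-u)\|\le Ce^{-3\lambda_\circ u}+o(1)$ as $\eta,\varepsilon\to0$. By (S.1), the Grönwall factor on $[-u,0]$ is at most $Ce^{\lambda_\circ u}$. The difference at time 0 is therefore at most $Ce^{-2\lambda_\circ u}+o(1)$.

Since $u$ is arbitrary, this difference tends to zero, and by Grönwall's inequality so does the difference at any fixed later time. All these limits are uniform in $n,p,H$ and the data. Thus, for any large fixed $t_*$ and small enough $\eta,\varepsilon$,
$$L(t_*)\le t_*^{-2},\qquad\|\theta(t_*)\|\le C,\qquad|V(t_*)-K_\circ|\le\rho/4,$$
with $C$ independent of $t_*$. For $\varepsilon\le\varepsilon_0(\eta)$, Lemma 2 also gives $\|\theta_a\|\le\varepsilon^{\gamma/2}$ on $[0,1/\eta]$.

We now work on the maximal interval $[t_*,T']\subset[t_*,T]$ on which
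$$|V-K_\circ|\le\rho,\qquad\|\theta_a\|\le\varepsilon^{\gamma/4}.\tag{S.3}$$
In both cases of the theorem, $T$ is at most a small power of $1/\varepsilon$. So (S.3) gives $\|\theta_a\|\le\eta t^{-2}$ and $|K_s|\asymp\kappa$. Since $\|f-f_s\|\le C\kappa\|\theta_a\|$ and $\kappa\le C\sqrt t$, we have
$$L(\theta_s)\le2L+C\eta\delta .\tag{S.4}$$

### E.2 The Loss and the Norm

Since $|k|\ge|k_s|$, the set $E_t$ lies in $Z_{C/(\kappa\sqrt t)}(V)$. For large $t_*$, Lemmas 3(b) and 4(a) give
$$t\dot L\le-4L+C_1\eta\delta\,(1+\bar\kappa/\kappa).\tag{S.5}$$

We claim that $L<\Phi:=M\eta\delta+2t^{-2}$ for a large constant $M$ independent of $t_*$. This holds at $t_*$. First we show that, at any time when $L\le\Phi$,
$$\bar\kappa/\kappa\le CM^{1/4}.\tag{S.6}$$
For $t\le\eta^{-2}$ this follows from $\kappa\ge c$. For $t>\eta^{-2}$ we have $t^{-2}\le\eta\delta$, so $L(\theta_s)\le CM\eta\delta$ by (S.4). Apply Lemma 4(c) with width $C'M\delta$, which is small because $\delta\le\eta$. Together with $\kappa\asymp\|w\|$, this gives
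$$\kappa^4\ge\frac{c\eta}{M\delta}=\frac{c\,\eta\sqrt t\,\bar\kappa}{M}\ge\frac{c\,\bar\kappa^4}M,$$
which proves (S.6).

At a first time with $L=\Phi$, equations (S.5) and (S.6) give $t\dot L<-2\Phi\le t\dot\Phi$ when $M$ is large. This is impossible, so the claim holds. With $M$ now fixed, (S.6) gives $\kappa\ge c\bar\kappa$ throughout.

Next apply (2) on dyadic intervals. The function $t\delta(t)$ has logarithmic derivative at least $1/3$ with respect to $\log t$, so the sums are geometric:
$$\|\theta(t)-\theta(t_*)\|\le C\sqrt{\eta\,t\,\delta(t)}+Ct_*^{-1/2}.\tag{S.7}$$
Since $\eta t\delta\le\bar\kappa^2$, we conclude that $\kappa\asymp\bar\kappa$.

For $t\le1/\eta$, the right side of (S.7) is at most $C(\eta^{1/4}+t_*^{-1/2})$. We fix $t_*$ large and then $\eta$ small, so that $|V-K_\circ|\le\rho/2$ on this range. In particular, $T'\ge1/\eta$.

For the lower bound on the loss, take $E=Z_{c_1\delta}(V)$ with $c_1$ small. Then $|k|\le c_0t^{-1/2}$ on $E$, and $|E|\ge c\delta$ by Lemma 4(b). Lemma 3(a) gives $L\ge c\eta\delta$.

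Put $R=\sqrt{\eta/\delta}/\kappa$. For $1/\eta\le t\le T'$ we have shown
$$L\asymp\eta\delta\asymp R^2/t,\qquad\kappa\delta\asymp t^{-1/2},\qquad R\le C\kappa .\tag{S.8}$$
Let $U=Z_{C_2\delta}(V)$ with $C_2$ a large constant. By (S.4) and Lemma 4,
$$\|B\|_U\le C\kappa\delta R,\qquad\|yw_s\|_U\ge cR|Y|\quad\text{for all }Y\perp K_s .\tag{S.9}$$

### E.3 The Notches Stay in Place

Let $1/\eta\le t\le t'\le\min\{(1+\tau)t,T'\}$, where $\tau$ is a small constant. Primes denote values at $t'$, and unprimed quantities are evaluated at $t$. By (2) and (S.8), $\|\theta'-\theta\|\le C\sqrt\tau R$.

Write $K_s'=aK_s+Y$ with $Y\perp K_s$. Since $R\le C\kappa$, we have $|a-1|\le1/2$ for small $\tau$. At every frequency,
$$yw_s=(f_s'-af_s)-k_s'(w_s'-w_s).$$
On $U$, both $f_s$ and $f_s'$ have norm at most $C\kappa\delta R$, by (S.4), (S.8) and (S.9). Also $|k_s'|\le C(\kappa\delta+|Y|)$ on $U$. So (S.9) gives
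$$cR|Y|\le C\kappa\delta R+C\sqrt\tau R(\kappa\delta+|Y|).$$
For small $\tau$ this yields $|Y|\le C\kappa\delta$, and hence $|V(t')-V(t)|\le C\delta(t)$.

Summing over the times $(1+\tau)^j/\eta$ shows that $V$ moves by at most $C\sqrt\eta$ after time $1/\eta$. For small $\eta$, we get $|V-K_\circ|\le3\rho/4$ on $[t_*,T']$.

### E.4 The Symmetry Breaks Slowly

Let $t\ge1/\eta$. For any $H$, equation (S.8) gives $\sqrt L\le Ct^{-1/3}$. Lemma 2 then gives
$$\|\theta_a(t)\|\le\varepsilon^{\gamma/2}\exp(Ct^{2/3}),$$
which is at most $\varepsilon^{\gamma/3}$ for $t\le c\log^{3/2}(1/\varepsilon)$.

For $H=1$ we also use the negative term in Lemma 2. Here $K_a\perp K_s$ and $k_aw_s=X-k_sw_a$. By (S.8) and (S.9),
$$cR|K_a|\le\|X\|+Ct^{-1/2}\|w_a\| .$$
Since $\sqrt L\le CRt^{-1/2}$, it follows that
$$\sqrt L\,|K_a|\,\|w_a\|\le Ct^{-1/2}\|X\|\|w_a\|+Ct^{-1}\|w_a\|^2 .$$
Young's inequality absorbs the dependence on $X$ into the term $-c\|X\|^2$. As $\|\theta_a\|^2\le1/t$, we obtain
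$$\tfrac d{dt}\|\theta_a\|^2\le Ct^{-1}\|\theta_a\|^2 .$$
Thus $\|\theta_a(t)\|\le\varepsilon^{\gamma/2}t^C$, which is at most $\varepsilon^{\gamma/3}$ for $t\le\varepsilon^{-c}$.

Both inequalities in (S.3) are therefore strict on $[t_*,T']$, so $T'=T$. Together with (S.8) and $\|\theta\|\asymp\kappa\asymp\bar\kappa$, this proves Theorem 2. ∎

## F. Large Weights Persist

We prove Theorem 3. Put $\ell=CT^{-q}$ in the setting of Theorem 1, and $\ell=CT^{-2/3}$ in the setting of Theorem 2. With constants that may depend on $\eta$, in both cases
$$|B|\ge c,\qquad1/n\le\ell\le c,\qquad L(t)\le\ell\ \ (t\ge T),\qquad\kappa(T)\ge c\ell^{-1/4}.$$
We distinguish times according to a small threshold $s>0$.

**While the spectrum is bounded below.** On an interval after $T$ where $\min_\Gamma|k|\ge s$, equation (2) gives $\|\dot\theta\|\ge cs\sqrt L$. Hence $\|\dot\theta\|\le-Cs^{-1}\frac d{dt}\sqrt L$. The weights travel at most $C\sqrt\ell/s$ on such an interval.

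**While a notch is present.** Suppose $|k(\omega')|\le s$ for some $\omega'\in\Gamma$ at a time after $T$. Put $u_0=\max\{s/\kappa,\ C_3\ell^{1/d}\}$ with $C_3$ large.

For $u_0\le u\le1$, the grid points at distance between $u$ and $2u$ from $\omega'$ have measure at least $cu^d$, and $|k|\le C\kappa u$ on them. By Lemma 3(c), $|w|\ge c/(\kappa u)$ on at least half of them. They therefore contribute at least $cu^{d-2}/\kappa^2$ to $\|w\|^2$. Using $u=u_0$ for $d=1$, and summing over dyadic $u$ for $d=2$, we obtain
$$\kappa^4\ge c/u_0\quad(d=1),\qquad\kappa^4\ge c\log(1/u_0)\quad(d=2).\tag{S.10}$$

**Combining the two cases.** Given $t\ge T$, let $t'$ be the last time in $[T,t]$ at which $\min_\Gamma|k|\le s$. If there is no such time, let $t'=T$. In either case,
$$\kappa(t)\ge\kappa(t')-C\sqrt\ell/s .$$

For $d=1$, take $s=M\ell^{3/4}$ with $M\ge1$. Either (S.10) or the bound at time $T$ gives $\kappa(t')\ge cM^{-1/3}\ell^{-1/4}$. Thus
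$$\kappa(t)\ge(cM^{-1/3}-CM^{-1})\,\ell^{-1/4}.$$
For a large fixed $M$ and sufficiently small $\ell$, this is at least $c\ell^{-1/4}$.

For $d=2$, take $s=\sqrt\ell$. Then $u_0\le C\sqrt\ell$, so $\kappa(t)\ge c\log^{1/4}(1/\ell)-C$. Substituting the two values of $\ell$ and using $T\ge C$ completes the proof. ∎
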